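# TARGET CLASSIFICATION FROM INCOHERENT PROJECTIONS: EVERY DICTIONARY REACHES CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how large the error of a compressive MAP classifier can be when only the minimum distance of the dictionary and the *a priori* target probabilities are specified. After a Gaussian projection, every dictionary is asymptotically at least as easy to classify as Shannon's random code, however its targets are correlated. We obtain the worst-case error probability for arbitrary priors up to a vanishing remainder, and the exact worst-case error exponent for equally likely targets. The resulting threshold on the signal strength is sharp and lies 3 dB below the existing guarantee.

***Index Terms***— Compressive classification, Incoherent projections, Nonequiprobable targets, Channel capacity, Error exponents

## 1. COMPRESSIVE TARGET CLASSIFICATION

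A compressive spectral imager records $K$ projections of each spectrum in a scene. The material at each location is then identified by comparing these projections with a dictionary of $m$ known targets. Krishnamurthy, Raginsky and Willett [1] analyze this procedure for targets of unequal probabilities and strengths. Their guarantee rests on the misclassification bound

$$P_e\le \frac{1-p_{\min}}{p_{\min}}\Big(1+\frac{\alpha^2 d}{4K}\Big)^{-K/2},\tag{1}$$

where $\alpha$ is the signal strength, $p_{\min}$ is the smallest prior probability, and $d$ is the smallest squared distance between targets.

The geometry of the dictionary enters (1) only through $d$. We therefore ask: *among all dictionaries with a given minimum distance and given priors, which is the hardest to classify, and how large is its error?*

We show that the equidistant dictionary is asymptotically the hardest. Its projections form a random code for the Gaussian channel with signal-to-noise ratio (SNR) $P=\alpha^2d/(2K)$. The bound (1) credits each measurement with $\frac12\log(1+P/2)$ nats, the cutoff rate of that code. We prove that every dictionary achieves at least the capacity, $\frac12\log(1+P)$.

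### 1.1. Previous investigations

The bound (1) originates with Haupt et al. [2] and also underlies the journal treatment [3]. Reboredo et al. [4] use union–Bhattacharyya bounds for Gaussian mixture classes. These analyses compare classes two at a time.

Sharp results are available when the signal set has special structure. For independent Gaussian codewords, the error exponent [5, 6], the normal approximation [7] and the converse for general priors [8] are known. Our lower bounds are these standard arguments. Joseph and Barron [9] reach capacity with sparse superposition codes, and Reeves, Xu and Zadik [10] find the sharp threshold for recovering a uniformly drawn sparse binary vector. Their achievability proofs count the signals at each overlap with the truth, and no such count is given for a general dictionary. Slepian's inequality does not apply directly either, because the decision statistics are quadratic in the sensing matrix.

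The closest method is that of Reeves and Pfister [11]. For signals with i.i.d. entries, they show that a new measurement contributes about $\frac12\log(1+\mathrm{MMSE})$ nats. We borrow their ideas of revealing measurements one at a time and tracking the Frobenius norm of the posterior covariance. Our contribution is the pair of upper bounds for arbitrary dictionaries and priors, which we have not found in earlier work.

## 2. PROBLEM SETUP

We take as our model the whitened observations of [1],

$$\mathbf y=\alpha\mathbf A\mathbf f^{(J)}+\mathbf w,\tag{2}$$

where

- $\mathcal D=\{\mathbf f^{(1)},\dots,\mathbf f^{(m)}\}\subset\mathbb R^N$ consists of unit vectors with $\|\mathbf f^{(j)}-\mathbf f^{(l)}\|^2\ge d$ for $j\ne l$, where $0<d\le2$,
- $J$ equals $j$ with known probability $p_j>0$,
- $\alpha>0$ is the signal strength,
- $\mathbf A\in\mathbb R^{K\times N}$ is known and has i.i.d. $\mathcal N(0,1/K)$ entries, and
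- $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$, with $J$, $\mathbf A$ and $\mathbf w$ independent.

Let $P_e$ be the error probability of the MAP classifier, averaged over $J$, $\mathbf A$ and $\mathbf w$. Let $P_e^{\max}$ be its supremum over all $N$ and all such dictionaries. The *equidistant dictionary* is

$$\mathbf f^{(j)}=\sqrt{1-d/2}\,\mathbf e_0+\sqrt{d/2}\,\mathbf e_j,$$

where $\mathbf e_0,\dots,\mathbf e_m$ are orthonormal. We write

$$B=\frac{\alpha^2}{K},\qquad P=\frac{\alpha^2d}{2K},\qquad C=\frac12\log(1+P),\qquad V=\frac{P}{1+P}.$$

Logarithms are natural, and $Q$ is the standard normal tail function.

## 3. WORST-CASE PERFORMANCE

Define

$$\Psi(P)=\sum_{j=1}^m p_j\,Q\Big(\frac{KC-\log(1/p_j)}{\sqrt{KV}}\Big).$$

**Theorem 1:** There is an absolute constant $c$ such that, for all $K\ge2$, $\alpha$, $d$, $m$ and all priors,

$$\big|P_e^{\max}-\Psi(P)\big|\le c\,\varepsilon,\qquad \varepsilon=\frac{(1+B)\sqrt{\log K}}{(KV)^{1/4}}.\tag{3}$$

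The same estimate holds for the error of the equidistant dictionary.

All proofs are in the appendix. For fixed $B$ and $d$, the remainder vanishes as $K$ grows, uniformly in $m$ and the prior. In particular, $p_{\min}$ plays no role. The error is governed by the prior mass of the targets whose self-information exceeds $KC$, with a Gaussian transition of width $\sqrt{KV}$.

The proof rests on a packing fact: few targets fit in a ball of squared radius slightly below $d/2$. If the posterior mean ever comes that close to the true target, the target appears on a short list. Otherwise, every measurement sees a residual signal of power at least about $P$.

The next result covers exponentially small errors. Let

$$E_0(\rho)=\frac\rho2\log\Big(1+\frac{P}{1+\rho}\Big).$$

**Theorem 2:** Fix $P>0$, $0<\rho\le1$ and $\delta>0$. There is a constant $c'=c'(P,\rho,\delta)$ such that, for every $K$, every dictionary with $\alpha^2d/(2K)=P$ and every prior,

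$$P_e\le c'\Big(\sum_j p_j^{1/(1+\rho)}\Big)^{1+\rho}e^{-K(E_0(\rho)-\delta)}.\tag{4}$$

This bound does not require unit-norm targets. For $m=\lceil e^{KR}\rceil$ equally likely targets, with $P$ and $0<R<C$ fixed,

$$\lim_{K\to\infty}-\frac1K\log P_e^{\max}=\max_{0\le\rho\le1}\,[E_0(\rho)-\rho R].\tag{5}$$

Thus Gallager's bound for independent codewords [5] holds, up to a subexponential factor, under any correlations that the minimum distance permits. The choice $\rho=1$ gives the exponent in (1). Smaller values of $\rho$ give exponential decay all the way to capacity.

Now consider a scene with $M$ locations that share one matrix $\mathbf A$. The locations have independent targets and noise, and strengths $\alpha_1,\dots,\alpha_M$.

**Corollary 1:** Fix $d$ and $0<B_0\le B_1$, and suppose that $B_0\le\alpha_i^2/K\le B_1$ for all $i$. The worst-case expected fraction of locations mislabeled by the MAP classifier is

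$$\frac1M\sum_{i=1}^M\Psi\Big(\frac{\alpha_i^2d}{2K}\Big)+O\big(K^{-1/4}\sqrt{\log K}\big).\tag{6}$$

A classifier that knows only $B_0$ and $B_1$, in place of the $\alpha_i$, also attains (6).

These results also bound the positive false discovery rate (pFDR) studied in [1]. For a given $\mathbf A$, let $u$ be the largest misclassification probability over the locations. By [3, Theorem 2], the worst-case pFDR is at most $u/(1-p_{\max}-u)$ when the denominator is positive. It is therefore always at most $2u/(1-p_{\max})$. The maximum $u$ occurs at $\alpha_{\min}$, since a weaker observation can be simulated from a stronger one. Hence the pFDR averaged over $\mathbf A$ is at most $2P_e(\alpha_{\min})/(1-p_{\max})$, to which (3) and (4) apply. We claim sharpness only for the misclassification probability.

## 4. EXAMPLES

The examples below are analytical consequences of Section 3, with $d$ fixed.

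### 4.1. Equally likely targets

When $m$ grows exponentially in $K$, the threshold given by (1) is $\alpha^2d=4K(m^{2/K}-1)$. By Theorem 1, the true worst-case threshold is $\alpha^2d=2K(m^{2/K}-1)$. The gap is 3 dB at every rate.

The effect on the number of measurements can be unbounded. If $\alpha^2d=8\log m$, the right side of (1) is at least $1-1/m$ for every $K$, which is no better than guessing. Yet $K=\lceil1.6\log m\rceil$ gives $KC/\log m\to0.8\log3.5>1$, so $P_e^{\max}\to0$ as $m\to\infty$. With $1.5$ in place of $1.6$, we get $P_e^{\max}\to1$.

### 4.2. Nonequiprobable targets and inhomogeneous SNR

Let $m=\lceil e^{KR}\rceil$ and $p_j\propto1/j$. Then $K^{-1}\log(1/p_J)$ converges in law to the uniform distribution on $[0,R]$. By (6), the worst-case mislabeled fraction is

$$\frac1M\sum_{i=1}^M\Big[1-\frac1{2R}\log\Big(1+\frac{\alpha_i^2d}{2K}\Big)\Big]_++o(1).$$

## 5. CONCLUSION

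A minimum distance alone guarantees the capacity, normal approximation and error exponent of a Gaussian random code. Since the equidistant dictionary produces that code, none of these guarantees can be improved without further information about the dictionary.

The results concern the error averaged over the prior, and their remainders are too large to be useful for very small dictionaries. We have not determined whether the equidistant dictionary is exactly the hardest at every finite $K$.

## APPENDIX

Put $x_j=\alpha\mathbf f^{(j)}/\sqrt K$. Then $\|x_j\|^2=B$ and $\|x_j-x_l\|^2\ge2P$ for $j\ne l$. The model becomes

$$y_k=\langle a_k,x_J\rangle+w_k,\qquad a_k\sim\mathcal N(0,I).$$

Let $\mathcal F_k$ be generated by the first $k$ pairs $(a_i,y_i)$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $J$. Write $\pi_k$ for the posterior of $J$ given $\mathcal F_k$. Write $\mu_k$ and $\Sigma_k$ for the posterior mean and covariance of $x_J$. Finally, $\phi_s$ is the $\mathcal N(0,s)$ density and $\phi=\phi_1$.

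Both proofs use the following packing bound of Rankin [12].

**Lemma 1:** For $0<\gamma<1$, an open ball of squared radius $(1-\gamma)P$ contains fewer than $1/\gamma$ of the $x_j$.

*Proof:* If a ball with center $\mu$ contains $r\ge1$ points, then summing over those points gives

$$2Pr(r-1)\le\sum_{j,l}\|x_j-x_l\|^2\le2r\sum_j\|x_j-\mu\|^2<2r^2(1-\gamma)P.\qquad\square$$

### Proof of Theorem 1

**Lemma 2:** $\sum_{k=0}^{K-1}\mathbb E\operatorname{tr}\Sigma_k^2\le B(1+3B)$.

*Proof:* Condition on $\mathcal F_k$, and write $\Sigma=\Sigma_k$ and $a=a_{k+1}$. The estimator $\mu_k+\tau(y_{k+1}-\langle a,\mu_k\rangle)\Sigma a$ of $x_J$ has mean squared error

$$\operatorname{tr}\Sigma-2\tau\operatorname{tr}\Sigma^2+\tau^2\big[(1+\operatorname{tr}\Sigma)\operatorname{tr}\Sigma^2+2\operatorname{tr}\Sigma^3\big].$$

Since $\operatorname{tr}\Sigma\le B$, the bracket is at most $(1+3B)\operatorname{tr}\Sigma^2$. Take $\tau=1/(1+3B)$. The posterior mean does at least as well as this estimator, so

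$$\mathbb E\operatorname{tr}\Sigma_{k+1}\le\mathbb E\operatorname{tr}\Sigma_k-\frac{\mathbb E\operatorname{tr}\Sigma_k^2}{1+3B}.$$

Summing over $k$ proves the lemma. $\square$

*Coupling with a Gaussian channel.* Let $z_k=x_J-\mu_{k-1}$ and $\xi_k=\sqrt P\,z_k/\|z_k\|$. If $z_k=0$, let $\xi_k$ be a fixed vector of norm $\sqrt P$. Define

$$v_k=\langle a_k,\xi_k\rangle+w_k,\qquad S_n=\sum_{k=1}^n\log\frac{\phi(w_k)}{\phi_{1+P}(v_k)},$$

$$U_k=\frac{\sum_l\pi_{k-1}(l)\,\phi(y_k-\langle a_k,x_l\rangle)}{\phi_{1+P}(v_k)}.$$

With $h=\log(1/p_J)$, Bayes' rule gives

$$\pi_n(J)=e^{S_n-h}\Big/\prod_{k=1}^nU_k.\tag{7}$$

Given $\mathcal G_{k-1}$, the variables $\langle a_k,\xi_k\rangle$ and $w_k$ are independent, with laws $\mathcal N(0,P)$ and $\mathcal N(0,1)$. The summands of $S_n$ are therefore i.i.d. and independent of $J$.

Each summand equals $C+\frac12(v_k^2/(1+P)-w_k^2)$. The expression in parentheses is a quadratic form in two independent standard normals, with eigenvalues $\pm\sqrt V$. So each summand has the law of $C+\sqrt V\,GG'$, with $G,G'$ independent standard normals.

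Apply the Berry–Esseen theorem conditionally on $J$, and use the boundedness of $\phi(u)$ and $u\phi(u)$. For $K/2\le n\le K$ and real $\Delta$, this gives

$$\mathbb P(S_n\le h+\Delta)=\Psi(P)+O\Big(\frac1{\sqrt K}+\frac{K-n}K+\frac{(K-n)C+|\Delta|}{\sqrt{KV}}\Big),\tag{8}$$

with an absolute implied constant.

It remains to control the product in (7). Set

$$\mathcal L_k=\{j:\|x_j-\mu_k\|^2<(1-1/K)P\},$$

$$T=2\sqrt{(1+P)\log K},\qquad \eta_k=16\sqrt{\log K}\;z_k^T\Sigma_{k-1}z_k.$$

**Lemma 3:** On the event $J\notin\mathcal L_{k-1}$,

$$\mathbb E\big[U_k\mathbb I_{\{|v_k|\le T\}}\,\big|\,\mathcal G_{k-1}\big]\le(1-1/K)^{-1}e^{\eta_k}.$$

*Proof:* Condition on $\mathcal G_{k-1}$, drop the time indices, and put $s=\|z\|^2\ge(1-1/K)P$. The residual $y-\langle a,x_l\rangle=\langle a,x_J-x_l\rangle+w$ is jointly Gaussian with $v$. It equals $\beta_lv$ plus an independent centered Gaussian of some variance $\sigma_l^2$, where

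$$\beta_l=\frac{1+\langle\xi,x_J-x_l\rangle}{1+P}=b(1-g_l),\qquad b=\frac{1+\sqrt{Ps}}{1+P},\qquad g_l=\frac{\langle\xi,x_l-\mu\rangle}{1+\sqrt{Ps}}.$$

The density of $v$ cancels the denominator of $U$, so the expectation in the lemma equals

$$\sum_l\pi(l)\int_{-T}^T\phi_{1+\sigma_l^2}(\beta_lv)\,dv\le\sum_l\pi(l)\min\{1/|\beta_l|,\,T\}.$$

We have $b\ge1-1/K\ge\frac12$ and $T\ge1$. It follows that

$$\min\{1/|\beta_l|,\,T\}\le b^{-1}(1+g_l)+4Tg_l^2.$$

Indeed, for $g_l\le\frac12$ we use $1/(1-g_l)\le1+g_l+2g_l^2$, and for $g_l>\frac12$ we use $T\le4Tg_l^2$.

The linear term vanishes on averaging, because $\sum_l\pi(l)g_l=0$. Since $P/s\le2$ and $\sqrt{Ps}\ge P/2$,

$$\sum_l\pi(l)g_l^2=\frac Ps\cdot\frac{z^T\Sigma z}{(1+\sqrt{Ps})^2}\le\frac{2z^T\Sigma z}{1+P}.$$

The expectation is thus at most $(1-1/K)^{-1}+\eta$, which proves the lemma. $\square$

*Upper bound.* We may assume that $\varepsilon$ is below a small absolute constant, since (3) is otherwise trivial. Let $r=\lceil6\log K/C\rceil$ and $n=K-r$. From $V/2\le C\le B$ and $V\le1$ we get

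$$r/K=O(\varepsilon^4),\qquad rC/\sqrt{KV}=O(\varepsilon^2),\qquad K^{-1/2}=O(\varepsilon^2).\tag{9}$$

In particular, $K/2\le n<K$. From the first $n$ measurements, form the list

$$\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_{n-1}\cup\{j:\pi_n(j)\ge1/K\}.$$

By Lemma 1, $|\mathcal L|\le(n+1)K\le K^2$. By Lemma 3 and successive conditioning, the variable

$$Z=\prod_{k=1}^n(1-1/K)\,e^{-\eta_k}\,U_k\,\mathbb I_{\{|v_k|\le T,\ J\notin\mathcal L_{k-1}\}}$$

has expectation at most one. Fix $\Delta>0$ and consider four events:

- $Z>K/4$. This has probability at most $4/K$.
- $|v_k|>T$ for some $k\le n$. This has probability at most $1/K$.
- $\sum_{k\le n}\eta_k>\Delta$. Since $\mathbb E\,z_k^T\Sigma_{k-1}z_k=\mathbb E\operatorname{tr}\Sigma_{k-1}^2$, Lemma 2 bounds its probability by $48(1+B)^2\sqrt{\log K}/\Delta$.
- $S_n\le h+\Delta$.

Suppose that none of them occurs and that $J\notin\mathcal L_0\cup\dots\cup\mathcal L_{n-1}$. Then

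$$\prod_{k\le n}U_k\le\frac K4(1-1/K)^{-n}e^\Delta\le Ke^\Delta,$$

and (7) gives $\pi_n(J)\ge1/K$. So $J\in\mathcal L$ outside the four events.

Now apply the nearest-neighbor rule within $\mathcal L$, using only the last $r$ measurements. Condition on $\mathcal G_n$, with $J\in\mathcal L$. A given $l\ne J$ is preferred to $J$ with probability at most

$$\mathbb E\exp\Big(-\frac18\sum_{k>n}\langle a_k,x_J-x_l\rangle^2\Big)\le(1+P/2)^{-r/2}\le e^{-rC/2}\le K^{-3}.$$

This stage therefore fails with probability at most $1/K$. The MAP classifier does at least as well as the two-stage rule, so

$$P_e\le\mathbb P(S_n\le h+\Delta)+\frac{48(1+B)^2\sqrt{\log K}}\Delta+\frac6K.$$

Take $\Delta=\varepsilon\sqrt{KV}$. Then (8) and (9) give $P_e\le\Psi(P)+O(\varepsilon)$.

*Lower bound.* We use the information-spectrum converse [8]. For the equidistant dictionary, all $x_j$ lie at squared distance $P$ from a common point $\mu$. Let $q=\prod_k\phi_{1+P}(y_k-\langle a_k,\mu\rangle)$. The log-ratio of the true target's likelihood to $q$ has the law of $S_K$ and is independent of $J$.

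When this log-ratio is at most $h-\log K$, the product of $p_J$ and the likelihood is at most $q/K$. Integrating over the disjoint decision regions shows that this event and a correct decision occur together with probability at most $1/K$. Hence, by (8),

$$P_e\ge\mathbb P(S_K\le h-\log K)-1/K\ge\Psi(P)-O(\varepsilon).\qquad\blacksquare$$

### Proof of Theorem 2

Let $t=1+\rho$ and $\lambda(s)=(1+s/t)^{-\rho/2}$, so that $\lambda(P)=e^{-E_0(\rho)}$. We have $\phi^{1/t}=\kappa\phi_t$, where $\kappa=(2\pi)^{-1/(2t)}\sqrt{2\pi t}<4$, and

$$\int(\kappa\phi_{t+s})^t=\lambda(s).\tag{10}$$

Put $F_j(a,y)=\phi(y-\langle a,x_j\rangle)^{1/t}$ and $\|F\|_t=(\mathbb E_a\int|F|^t\,dy)^{1/t}$. Then $\|F_j\|_t=1$. For nonnegative weights $\nu$ of total mass at most one, write $F_\nu=\sum_j\nu_jF_j$.

The next lemma says that any sufficiently diffuse mixture is at least as spread out as a Gaussian of variance $P$. It was suggested by the Dovbysh–Sudakov representation [13], which the proof does not use.

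**Lemma 4:** For every $\lambda'>\lambda(P)$ there is an integer $L=L(P,\rho,\lambda')$ such that $\|F_\nu\|_t^t\le\lambda'$ whenever $\max_j\nu_j\le1/L$.

*Proof:* Choose $\gamma\in(0,1)$ and an integer $n$ such that

$$\theta:=\lambda((1-\gamma)P)^{1/t}+4n^{-\rho/t}<(\lambda')^{1/t}.$$

Call a set of $n$ points *good* if the average of their $F_j$ has norm at most $\theta$. We identify two kinds of good sets.

(a) Suppose the points can be ordered so that each $x_i$ has squared distance $s_i\ge(1-\gamma)P$ from the linear span of its predecessors. Given their inner products with $a$, the conditional mean of $F_i$ is a translate of $\kappa\phi_{t+s_i}$. By (10), it has norm $\lambda(s_i)^{1/t}$.

Subtracting these conditional means leaves functions $D_i$ with $\|D_i\|_t\le2$. For each $y$ they are martingale differences. The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum D_i|^t\le2\sum\mathbb E|D_i|^t$ for martingale differences and $1\le t\le2$. Integrating it over $y$ gives $\|n^{-1}\sum D_i\|_t\le4n^{-\rho/t}$. So the set is good.

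(b) Suppose the points are at mutual distance at least $n$. The average of their $F_j$ is $\kappa q$, where $q$ is a probability density in $y$, and

$$\mathbb E\int q^2=\frac1{n^2}\sum_{i,j}\big(2\pi(2t+\|x_i-x_j\|^2)\big)^{-1/2}\le\frac1n.$$

Jensen's inequality gives $\mathbb E\int q^t\le(\mathbb E\int q^2)^\rho\le n^{-\rho}$. So this set is good as well.

Now consider a collection of points with no subset of either kind. By greedy selection, it is covered by fewer than $n$ balls of radius $n$. Again by greedy selection, all its points have squared distance less than $(1-\gamma)P$ from a subspace $W$ of dimension less than $n$.

Cover its projection onto $W$ by balls of squared radius $\gamma P/2$ centered in $W$. The number of balls needed depends only on $n$ and $\gamma P$. The open balls with the same centers and squared radius $(1-\gamma/2)P$ cover the collection itself. By Lemma 1, the collection has at most $L_0=L_0(n,\gamma,P)$ points.

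Finally, repeatedly subtract from $\nu$ the largest possible multiple of the indicator of a good subset of its support. Each step shrinks the support. The last remainder is supported on at most $L_0$ points, so its mass is at most $L_0/L$. The triangle inequality gives $\|F_\nu\|_t\le\theta+L_0/L$, which suffices for large $L$. $\square$

**Lemma 5:** If $\nu_j=0$, then $\mathbb E_a\int(F_jF_\nu)^{t/2}\,dy\le\lambda(P)$.

*Proof:* Substitute $w=y-\langle a,x_j\rangle$ and apply Jensen's inequality in $a$, using $t/2\le1$. The left side is at most $\int\phi^{1/2}g^{t/2}$, where $g=\kappa\sum_l\nu_l\phi_{t+\|x_j-x_l\|^2}$.

Let $g_0=\kappa\phi_{t+2P}$. By concavity,

$$g^{t/2}\le g_0^{t/2}+\tfrac t2\,g_0^{t/2-1}(g-g_0).$$

The function $\psi=\phi^{1/2}g_0^{t/2-1}$ is a positive multiple of a centered Gaussian density, since $(1-t/2)/(t+2P)<\frac12$. So $\int\psi\phi_s$ decreases in $s$, and hence $\int\psi(g-g_0)\le0$. With $\zeta=P/t$, it follows that

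$$\int\phi^{1/2}g^{t/2}\le\int\phi^{1/2}g_0^{t/2}=\frac{(1+2\zeta)^{(1-\rho)/4}}{(1+\zeta)^{1/2}}\le(1+\zeta)^{-\rho/2}.\qquad\square$$

*Proof of (4).* Take $\lambda'=e^{\delta/2}\lambda(P)$, with $L$ from Lemma 4. Start from $\mathcal A_0=\{1,\dots,m\}$. Obtain $\mathcal A_{k+1}$ from $\mathcal A_k$ by removing the $L$ elements with the largest $\pi_k$, or all elements if fewer remain. Define

$$G_k=\Big(\sum_{j\in\mathcal A_k}\pi_k(j)^{1/t}\Big)^t,\qquad H_k=\sum_{j\notin\mathcal A_k}\sqrt{\pi_k(j)G_k},\qquad I_k=\sum_{\substack{j<l\\ j,l\notin\mathcal A_k}}\sqrt{\pi_k(j)\pi_k(l)}.$$

For any nonnegative function $f$ that is homogeneous of degree one, Bayes' rule gives

$$\mathbb E[f(\pi_{k+1})\mid\mathcal F_k]=\mathbb E_a\int f\big((\pi_k(j)F_j^t)_j\big)\,dy.$$

The set $\mathcal A_{k+1}$ is $\mathcal F_k$-measurable. Put $\nu_j=(\pi_k(j)/G_k)^{1/t}$ on this set and $\nu_j=0$ elsewhere. These weights sum to at most one, and the removal rule makes each of them at most $1/L$.

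Apply Lemma 4 to $G_{k+1}$ and Lemma 5 to each term of $H_{k+1}$. Apply Lemma 5 with a point mass to each term of $I_{k+1}$. Since every newly removed $j$ has $\pi_k(j)\le G_k$, we obtain

$$\begin{aligned}
\mathbb EG_{k+1}&\le\lambda'\,\mathbb EG_k,\\
\mathbb EH_{k+1}&\le\lambda'\,\mathbb E(H_k+LG_k),\\
\mathbb EI_{k+1}&\le\lambda'\,\mathbb E(I_k+LH_k+L^2G_k).
\end{aligned}$$

As $H_0=I_0=0$, induction gives

$$\mathbb EG_k\le(\lambda')^kG_0,\qquad\mathbb EH_k\le kL(\lambda')^kG_0,\qquad\mathbb EI_k\le k^2L^2(\lambda')^kG_0.$$

The posterior mass of $\mathcal A_K$ is at most $G_K$. The mass of the removed targets, apart from the most probable among them, is at most $I_K$. Therefore

$$P_e=\mathbb E\big[1-\max_j\pi_K(j)\big]\le(1+K^2L^2)(\lambda')^KG_0.$$

This gives (4) with $c'=\sup_K(1+K^2L^2)e^{-\delta K/2}$.

*Proof of (5).* Inequality (4) gives one direction. The other is the tightness of the random coding exponent (cf. [6]), which we include for completeness. After the common term is subtracted, the equidistant dictionary gives codewords with i.i.d. $\mathcal N(0,P)$ entries.

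Let $\rho$ attain the maximum in (5), and evaluate $E_0$ and its derivative $E_0'$ there. Since $R<C$, we have $\rho>0$, $E_0'\ge R$ and $(1-\rho)(E_0'-R)=0$. Let $X$ be the true codeword, $Y$ the observation and $X'$ another codeword. Put

$$\Lambda=\sum_k\log\frac{\phi(Y_k-X_k)^{1/t}}{\kappa\phi_{t+P}(Y_k)},$$

and define $\Lambda'$ in the same way from $X'$.

Tilt the law of $(X,X',Y)$ by $e^{KE_0-\rho\Lambda+\Lambda'}$. By (10), the result is a probability law with i.i.d. coordinates, and it is symmetric in $X$ and $X'$. Differentiating the identity $e^{-E_0}=\int(\mathbb E\,\phi(y-X_1)^{1/t})^t\,dy$ in $t$ shows that the tilted mean of $\Lambda$ is $KE_0'$. So, for any $\delta>0$, the event

$$\mathcal E=\{K(E_0'-\delta)\le\Lambda<\Lambda'\le K(E_0'+\delta)\}$$

has tilted probability tending to $\frac12$. Undoing the tilt gives, for large $K$,

$$\mathbb P(\mathcal E)\ge\tfrac13\,e^{-K(E_0+(1-\rho)E_0'+2\delta)}.$$

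The event $\mathcal E$ forces an error. Since $\mathbb E[e^{\Lambda'}\mid X,Y]=1$, Markov's inequality gives $(m-1)\mathbb P(\mathcal E\mid X,Y)\le e^{K\delta}$. The $m-1$ competitors are independent given $(X,Y)$, so

$$P_e\ge\tfrac12\,\mathbb E\min\{1,(m-1)\mathbb P(\mathcal E\mid X,Y)\}\ge\tfrac12\,e^{-K\delta}(m-1)\mathbb P(\mathcal E).$$

The exponent of the right side is at most $E_0-\rho R+3\delta$. Letting $\delta\to0$ proves (5). $\blacksquare$

### Proof of Corollary 1

For known strengths, apply Theorem 1 at each location. The same equidistant dictionary attains all the lower bounds.

For unknown strengths, cover $[\sqrt{B_0K},\sqrt{B_1K}]$ by a grid of $O(K^{3/2})$ points with spacing at most $1/K$. Changing $\alpha$ to $\alpha'$ changes the law of $(J,\mathbf A,\mathbf y)$ by at most $|\alpha-\alpha'|$ in total variation. At a cost of $1/K$, we may therefore assume that $\alpha$ is on the grid.

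For each grid value $\alpha'$, form the list $\mathcal L(\alpha')$ of the proof of Theorem 1 from the first $K-r$ measurements. Each list has at most $K^2$ elements, whatever the true strength. Use the last $r$ measurements to find the nearest neighbor among the signals $\alpha'\mathbf f^{(l)}$ with $l\in\mathcal L(\alpha')$, and output its label. For $l\ne j$,

$$\|\alpha\mathbf f^{(j)}-\alpha'\mathbf f^{(l)}\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|\mathbf f^{(j)}-\mathbf f^{(l)}\|^2\ge B_0Kd.$$

So some $r=O(\log K)$ makes the second stage fail with probability at most $1/K$ when $J\in\mathcal L(\alpha)$. The probability that $J\notin\mathcal L(\alpha)$ is bounded by the same four events as before, and (8) gives (6). $\blacksquare$
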